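# Cold-Start Recommendation with the Optimal Error Factor: A Reweighting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decoupled recommender first completes the ratings of $p$ warm users on $q$ warm items, and then extends them to cold users and items through $s$-dimensional side information. Barjasteh et al. stated a recovery guarantee for this scheme whose factor grows like $nm/(pq)$ for an $n\times m$ rating matrix. We correct the benchmark in that guarantee and determine the best possible factor at high confidence. For side information of coherence $\mu$ and failure probability $\delta$, it is $1/(1-\theta)$ with $\theta=(1+o(1))\,\mu s\,(1-\delta^{1/\min(p,q)})$, as $\delta\to0$ with $\min(p,q)\gg\mu s\log s$. No finite factor is possible once $\theta$ exceeds one. The upper bound is nonasymptotic, holds for every rating matrix, and does not depend on $n$ or $m$. The lower bound holds for all algorithms, already on rank-one sign matrices. We also give a polynomial-time method whose excess error has the optimal order.

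**Index Terms**—Recommender systems, cold-start problem, transduction, minimax error, empirical likelihood

## 1 Introduction

A recommender must serve users who have rated nothing and rank items that nobody has rated. Matrix completion says nothing about these empty rows and columns, so their predictions must come from side information such as profiles or item descriptions.

Barjasteh, Forsati, Ross, Esfahanian and Radha [1] proposed DecRec, which completes the warm block and extends it by least squares. Their Theorem 5.1 states that, with probability $1-\delta$,

$$\|R-\widehat R\|_F\le\Big(1+\frac{4nm}{pq}+\frac{2n}{p}+\frac{2m}{q}\Big)\|R_{\rm E}\|_F, \tag{1}$$

where $R_{\rm E}$ is the part of $R$ orthogonal to the side information on both sides. As Section 4.1 shows, $R_{\rm E}$ must be replaced by the whole residual $R-R_*$, where $R_*$ is the best approximation that the side information can express. Against this benchmark, later work obtained factors near one with constant probability [21]. At high confidence, however, least squares can lose a factor of order $(p\delta)^{-1/2}$. This leaves the question we study: *What is the smallest error factor that any transduction rule can guarantee with probability $1-\delta$?*

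Let $\kappa_A=\mu_As$ and $\kappa_B=\mu_Bs$, where $\mu_A,\mu_B$ are the coherences of the user and item subspaces. The answer is governed by

$$\Theta(t)=\max\big\{\kappa_A(1-e^{-t/p}),\ \kappa_B(1-e^{-t/q})\big\}. \tag{2}$$

Write $L=\log(1/\delta)$. We prove three results.

- A reweighting rule attains the factor $1/(1-\theta)$ with $\theta=(1+\varepsilon)\Theta(L+O_\varepsilon(1))$ (Theorem 5.1).
- No algorithm attains it with $\theta<\Theta((\sqrt L-1)^2)$ (Theorem 6.1).
- A polynomial-time rule attains $1+O(L\max\{\kappa_A/p,\kappa_B/q\})$ (Theorem 6.2).

The first two results match in the leading constant, including when the factor is far from one. Since (2) is a maximum, having cold users and cold items together costs asymptotically no more than the harder of the two problems alone.

*Outline.* Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 contains the lower bound and the efficient variant, and Section 7 concludes.

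## 2 Related Research

The relevant work falls into four groups.

*Completion with side information.* Chiang et al. [3] and Yang and Ma [20] allow inexact features, but sample individual entries across the matrix. Jalan et al. [8] treat missing rows and columns. Their entrywise bound has a rate-optimal noise term and a misspecification term of unspecified constant. Xia [19] finds minimax rates for a new item with calibration ratings and no side information. These results do not identify the factor by which misspecification is amplified.

*Sketched regression.* The transduction step of DecRec is a sampled generalized matrix regression. The closest guarantee we know is that of Ye et al. [21], who obtain a factor $1+\varepsilon$ with probability $0.95$. The sampling lemma behind it costs $1/\delta$ at confidence $1-\delta$. Our dependence on $\delta$ is logarithmic, with the optimal constant.

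*Heavy-tailed estimation.* Median-of-means methods give logarithmic dependence on $\delta$ for independent samples, with a loss in constants [7], [12]. For a scalar mean, Catoni [2] and Lee and Valiant [10] obtain the sharp constant when $L$ is small relative to the sample size. Van Parys and Zwart [18] obtain optimal large-deviation exponents for a scalar mean in a known moment class. Gupta et al. [5] study the geometric loss that can arise for vector means. Our problem is a matrix regression with an unknown residual scale, and its observed entries are dependent because they share rows and columns.

*Techniques.* Our weights are those of empirical likelihood [14]. Lemma 5.4 uses the averaging argument from Kirszbraun's theorem [9]. It was suggested by the bound of Ordentlich and Polyanskiy [13] on the contraction of a channel in terms of its Hellinger diameter. Lemma 5.5 is a convex infimum-convolution inequality in the style of [4], [11]. Section 6.2 combines the median selection of [7], robust gradient iteration [15], and the estimator of [10].

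## 3 The Setting

We write $|\cdot|$ for the Euclidean norm, also on matrices viewed as vectors, and $\|\cdot\|$ for the spectral norm. The letters $C,C'$ denote absolute constants. Table 1 collects the main symbols.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $R\in\mathbb R^{n\times m}$ | Rating matrix, of any rank |
| $U_A,\ U_B$ | Orthonormal side-information bases, with $s$ columns each |
| $S,\ T$ | The $p$ warm users and the $q$ warm items |
| $M$ | The block of $R$ on $S\times T$ |
| $L$ | $\log(1/\delta)$ |
| $\omega$ | $\max\{\kappa_A/p,\ \kappa_B/q\}$ |

The matrices $R,U_A,U_B$ are fixed. The sets $S$ and $T$ are independent and uniform among subsets of their sizes. As in [1], we assume that the completion stage recovers $M$ exactly, for instance under the conditions of [16]. Any failure probability of that stage adds to $\delta$.

Let $X=\sqrt n\,U_A$ and $Y=\sqrt m\,U_B$ have rows $x_i^\top$ and $y_j^\top$. The coherence assumption is

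$$|x_i|^2\le\kappa_A,\qquad |y_j|^2\le\kappa_B\qquad\text{for all }i,j, \tag{3}$$

which forces $\kappa_A,\kappa_B\ge s$. Put

$$\beta_*=\frac{X^\top RY}{nm},\qquad R_*=X\beta_*Y^\top,\qquad E=R-R_*,\qquad\sigma^2=\frac{\|E\|_F^2}{nm}.$$

For every $\beta\in\mathbb R^{s\times s}$, orthogonality gives

$$\|R-X\beta Y^\top\|_F^2=nm\,(\sigma^2+|\beta-\beta_*|^2). \tag{4}$$

The algorithm knows $X,Y,S,T,M$ and $\delta$. It does not know $\sigma$.

Finally, let $\psi(\theta)=(1-\theta)^{-2}-1$ on $[0,1)$. Convexity of $\psi$ and concavity of the two terms in (2) give, for $\lambda\ge1$ and arguments in the domain,

$$\psi(\theta)\ge2\theta,\qquad\lambda\psi(\theta)\le\psi(\lambda\theta),\qquad\Theta(\lambda t)\le\lambda\Theta(t). \tag{5}$$

## 4 Transduction with Reweighted Ratings

### 4.1 Least Squares and Its Limits

Three examples determine the form of our result.

*The benchmark.* Take $s=1$, constant features, and $R=u\mathbf 1^\top$ for a balanced sign vector $u$. Then $R$ has rank one and coherence one, and $R_{\rm E}=0$. DecRec outputs a constant matrix, so its error is at least $\|R\|_F$. Thus (1) is false as stated. The decomposition in [1] is $R-R_*=R_{\rm L}+R_{\rm R}+R_{\rm E}$, and the two mixed terms cannot be dropped. Our benchmark agrees with that of (1) when they vanish.

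*The coherence.* Let $U_A$ span $\mathbf 1$ and $e_1$, and let the span of $U_B$ contain $\mathbf 1$. Compare the all-ones matrix with the matrix obtained by negating its first row. Both have rank one, coherence one and zero residual, and they are indistinguishable when user 1 is cold. Incoherence of $R$, which [1] assumes, therefore cannot replace (3).

*The estimator.* Take $s=1$, constant features, $R=e_1\mathbf 1^\top$, $\delta\le1/2$ and $n=\lceil p/\delta\rceil-1$. With probability $p/n>\delta$, user 1 is warm and DecRec outputs $\mathbf 1\mathbf 1^\top/p$. Its error factor is then at least $\sqrt n/p\ge(2p\delta)^{-1/2}$. For $\delta=e^{-p/8}$ this is exponential in $p$, while our factor tends to $e^{1/8}$.

### 4.2 A Reweighted Solution

We keep the completion stage and change the transduction stage. The new rule considers every weighted population under which the warm sample is plausible, and picks a matrix that fits all of them nearly as well as possible.

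Given $\varepsilon\in(0,1]$, set

$$\gamma=\frac{\varepsilon}{40},\quad\eta=\gamma^3,\quad\Lambda=\frac{L+\gamma^{-4}}{1-3\gamma},\quad\theta_0=\Theta(\Lambda),\quad\psi_1=\psi\big((1+8\gamma)\theta_0\big).$$

For a probability vector $a$ on $[n]$, define

$$d_S(a)=\sum_{i\in S}\log\frac1{pa_i}\ \ge0,\qquad G_a=\sum_{i=1}^na_ix_ix_i^\top .$$

Define $d_T(b)$ and $H_b=\sum_jb_jy_jy_j^\top$ likewise for a probability vector $b$ on $[m]$. A *candidate* is a triple $(a,b,Z)$ in which $Z\in\mathbb R^{n\times m}$ agrees with $M$ on $S\times T$ and

$$d_S(a)+d_T(b)\le\Lambda,\qquad\|G_a-I\|\le\eta,\qquad\|H_b-I\|\le\eta. \tag{6}$$

Users and items share the single budget $\Lambda$. For a candidate $k=(a,b,Z)$, let $\beta_k$ be the minimizer and $\sigma_k^2$ the minimum of

$$\sum_{i,j}a_ib_j\,(Z_{ij}-x_i^\top\beta y_j)^2 .$$

**Algorithm 1. Decoupled Completion with Reweighted Transduction**

1. Complete the warm block to obtain $M$.
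2. Let $\widehat\beta$ be the matrix of least norm such that $|\widehat\beta-\beta_k|^2\le\psi_1\sigma_k^2$ for every candidate $k$.
3. Output $\widehat R=X\widehat\beta Y^\top$.

Step 2 has infinitely many convex constraints. We prove that it is feasible, but do not claim that it can be solved in polynomial time.

## 5 Analysis of Recovery Error

Our main result is the following.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and assume (3). Suppose that*

$$p\ge C\varepsilon^{-8}\kappa_A\log(2s),\qquad q\ge C\varepsilon^{-8}\kappa_B\log(2s),$$

*and that $\theta:=(1+\varepsilon)\,\Theta(L+C\varepsilon^{-4})<1$. Then for every $R\in\mathbb R^{n\times m}$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|R-\widehat R\|_F\le\frac1{1-\theta}\,\|R-R_*\|_F .$$

**Definition 5.2.** *Given $s,\kappa_A,\kappa_B,p,q,\delta$, the optimal factor $K^*$ is the infimum of all $K\ge1$ for which some algorithm guarantees $\|R-\widehat R\|_F\le K\|R-R_*\|_F$ with probability at least $1-\delta$, for all $n,m,R$ and all side information satisfying (3).*

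**Remark 5.3.** Let $s\ge2$, $\delta\to0$ and $\omega\log(2s)\to0$. Combine Theorem 5.1, for $\varepsilon$ tending to zero slowly, with Theorem 6.1 and (5). If $\limsup\Theta(L)<1$, we get

$$K^*=\frac1{1-(1+o(1))\,\Theta(L)} .$$

If $\liminf\Theta(L)>1$, then eventually $K^*=\infty$. For example, $p\ge8\kappa_AL$ and $q\ge8\kappa_BL$ give $K^*\le8/7+o(1)$. The factor in (1) is at least $9$ and is unbounded in $n$ and $m$.

The proof has a deterministic part, showing that Step 2 is feasible, and a probabilistic part, showing that some candidate is close to the truth. We begin with the first.

**Lemma 5.4.** *If $(1+8\gamma)\theta_0<1$, the constraints in Step 2 have a common solution.*

*Proof.* The constraints define compact balls, so it suffices to treat finitely many candidates. By the minimax theorem,

$$\min_\beta\max_k\big(|\beta-\beta_k|^2-\psi_1\sigma_k^2\big)=\max_w\big(V-\psi_1\mathbb E\sigma_k^2\big),$$

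where $w$ ranges over distributions of $k$ and $V=\mathbb E|\beta_k-\mathbb E\beta_k|^2$. Fix $w$. We must show that $V\le\psi_1\mathbb E\sigma_k^2$.

Subtract $X(\mathbb E\beta_k)Y^\top$ from every $Z_k$, so that $\mathbb E\beta_k=0$. Let $k,l$ be independent with law $w$, and put $v_{kl}=\beta_k-\beta_l$. Then $\mathbb E|v_{kl}|^2=2V$.

*Step 1: common coordinates.* Keep one shared copy of $S$ and $T$. Give each candidate its own copy of the cold users and items, with the same features, and extend its weights by zero to the other copies. Let $X_k$ and $Y_k$ have rows $\sqrt{a_{ki}}\,x_i^\top$ and $\sqrt{b_{kj}}\,y_j^\top$. Let $W_k=X_k\otimes Y_k$ be the map $\beta\mapsto X_k\beta Y_k^\top$.

Let $z_k$ have entries $\sqrt{a_{ki}b_{kj}}\,(Z_k)_{ij}$, and put $r_k=z_k-W_k\beta_k$. Then $W_k^\top r_k=0$ and $|r_k|=\sigma_k$. The operator $K_{kl}=W_k^\top W_l$ is symmetric. Distinct candidates overlap only on $S\times T$, where their ratings agree, so $W_l^\top z_k=W_k^\top z_l$. Equivalently,

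$$K_{kl}v_{kl}=W_k^\top r_l-W_l^\top r_k .$$

Put $f_l=\mathbb E_kW_kv_{kl}$, and let $\Pi_l$ project onto the orthogonal complement of the range of $W_l$. Pairing the last identity with $v_{kl}$ and averaging gives

$$Q:=\tfrac12\mathbb E\langle v_{kl},K_{kl}v_{kl}\rangle=\mathbb E\langle f_l,r_l\rangle\le\sqrt{N\,\mathbb E\sigma_l^2},\qquad N:=\mathbb E|\Pi_lf_l|^2. \tag{7}$$

*Step 2: the shared budget.* Fix $k,l$. Let $t=(d_S(a_k)+d_S(a_l))/2$ and $t'=(d_T(b_k)+d_T(b_l))/2$, so that $t+t'\le\Lambda$. The arithmetic–geometric mean inequality gives $\sum_{i\in S}\sqrt{a_{ki}a_{li}}\ge e^{-t/p}$. Hence $\Delta=X_k-X_l$ satisfies

$$\|\Delta\|^2\le\kappa_A\sum_i(\sqrt{a_{ki}}-\sqrt{a_{li}})^2\le2\alpha,\qquad\alpha:=\kappa_A(1-e^{-t/p}).$$

Likewise $\Delta'=Y_k-Y_l$ satisfies $\|\Delta'\|^2\le2\alpha'$, with $\alpha'=\kappa_B(1-e^{-t'/q})$.

The function $\log(1-\alpha)=-t/p+\log(\kappa_A-(\kappa_A-1)e^{t/p})$ is concave on $[0,\Lambda]$ and vanishes at $t=0$. Thus $1-\alpha\ge(1-\theta_0)^{t/\Lambda}$, and similarly for $\alpha'$. It follows that

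$$\alpha,\alpha'\le\theta_0,\qquad(1-\alpha)(1-\alpha')\ge1-\theta_0,\qquad\alpha+\alpha'\le\theta_0(1+\theta_0). \tag{8}$$

Now $X_k^\top X_l=\frac12(G_{a_k}+G_{a_l}-\Delta^\top\Delta)\succeq(1-\eta-\alpha)I\succeq0$, and the same holds for the items. Taking the tensor product gives

$$Q\ge(1-\theta_0-2\eta)V. \tag{9}$$

*Step 3: the case $\theta_0\ge\gamma^2$.* Put $c=1-(1+2\gamma)\theta_0$. Since $\eta\le\gamma\theta_0$, we have $Q\ge cV$.

At a coordinate $(i,j)$, write $h_k=\sqrt{a_{ki}b_{kj}}$ and $u_k=x_i^\top\beta_ky_j$, so that $\mathbb Eu=0$. That coordinate of $f_l$ is $\mathbb E(hu)-u_l\mathbb Eh$. Its mean square is

$$(\mathbb Ehu)^2+(\mathbb Eh)^2\mathbb Eu^2\le\big(\operatorname{Var}h+(\mathbb Eh)^2\big)\mathbb Eu^2=\mathbb Eh^2\,\mathbb Eu^2 .$$

Summing over coordinates gives $\mathbb E|f_l|^2\le\mathbb E|W_k\beta_l|^2\le(1+\eta)^2V$. By symmetry, $\mathbb E\langle f_l,W_l\beta_l\rangle=-Q$. Therefore

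$$N\le\mathbb E|f_l+cW_l\beta_l|^2\le\big((1+c^2)(1+\eta)^2-2c^2\big)V\le(1-c^2+5\eta)V.$$

As $\eta\le\gamma\theta_0\le\gamma(1-c^2)$, this is at most $(1+5\gamma)(1-c^2)V$. By (7) and (5),

$$V\le(1+5\gamma)\,\psi\big((1+2\gamma)\theta_0\big)\,\mathbb E\sigma_k^2\le\psi_1\mathbb E\sigma_k^2 .$$

*Step 4: the case $\theta_0<\gamma^2$.* Expand

$$W_k=W_l+\Delta\otimes Y_l+X_l\otimes\Delta'+\Delta\otimes\Delta'.$$

The projection $\Pi_l$ annihilates the first term. It maps the second into matrices whose columns are orthogonal to the range of $X_l$, and the third into matrices whose columns lie in that range. These two contributions are therefore orthogonal.

For scalars $h_k,u_k$ we have

$$\mathbb E_l\big[\mathbb E_k(h_k-h_l)(u_k-u_l)\big]^2\le\tfrac12\mathbb E(h_k-h_l)^2(u_k-u_l)^2. \tag{10}$$

Indeed, after centering $h$ and $u$, the left side is $\mathbb Eh^2u^2+3(\mathbb Ehu)^2$ and the right side is $\mathbb Eh^2u^2+2(\mathbb Ehu)^2+\mathbb Eh^2\,\mathbb Eu^2$.

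Apply (10) with $h_k=\sqrt{a_{ki}}$ and $u_k$ a coordinate of $x_i^\top\beta_k$, and sum. This gives $\mathbb E_l|\mathbb E_k\Delta v_{kl}|^2\le\mathbb E\,\alpha|v_{kl}|^2$. The item term is bounded in the same way with $\alpha'$. Since $\|X_l\|^2,\|Y_l\|^2\le1+\eta$ and $\|\Delta\otimes\Delta'\|\le2\theta_0$, (8) yields

$$\sqrt N\le\sqrt{2(1+\eta)\theta_0(1+\theta_0)V}+2\theta_0\sqrt{2V}\le(1+\gamma)^2\sqrt{2\theta_0V}.$$

By (9), $Q\ge(1-2\gamma^2)V$. Since $(1+\gamma)^4(1-2\gamma^2)^{-2}\le1+8\gamma$, (7) and (5) give $V\le2(1+8\gamma)\theta_0\,\mathbb E\sigma_k^2\le\psi_1\mathbb E\sigma_k^2$. ∎

We now turn to the probabilistic part. For nonnegative vectors, let

$$D(w\|a)=\sum_i\big(w_i\log(w_i/a_i)-w_i+a_i\big).$$

This function is nonnegative, jointly convex and homogeneous, and hence subadditive. Let $\mathcal A=\{a\in\mathbb R_+^n:\sum_ia_i\le1/\gamma\}$. Let $\zeta_1,\dots,\zeta_p$ be independent vectors, each equal to $e_i/\gamma$ with probability $\gamma/n$ for every $i$, and to $0$ otherwise. Put $\tilde a=p^{-1}\sum_t\zeta_t$.

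**Lemma 5.5.** *For every convex $F:\mathbb R^n\to\mathbb R$,*

$$\mathbb E\exp\min_{a\in\mathcal A}\big\{(1-\gamma)D(\mathbf 1_S\|pa)+F(a)\big\}\le\exp\mathbb EF(\tilde a).$$

*Proof.* Put $\lambda=1-\gamma$, and let $i_1,\dots,i_p$ be independent and uniform in $[n]$. We first show that every convex $\Phi:\mathcal A^p\to\mathbb R$ satisfies

$$\mathbb E\exp\inf_{a^1,\dots,a^p\in\mathcal A}\Big\{\lambda\sum_tD(e_{i_t}\|a^t)+\Phi(a^1,\dots,a^p)\Big\}\le\exp\mathbb E\Phi(\zeta_1,\dots,\zeta_p). \tag{11}$$

Let $p=1$. Replacing $\Phi$ by its affine interpolant at the vertices of $\mathcal A$ can only increase the left side, and it preserves the right side. After subtracting a constant, we may assume $\Phi(a)=\langle h,a\rangle$. The right side is then $e^{\bar h}$, where $\bar h$ is the average of the $h_i$.

Put $d=\max\{0,-\lambda-\min_jh_j\}$ and $h'=h+d\mathbf 1$, so that all $h'_j\ge-\lambda$. When $i_1=i$, take $a=ue_i$ with $u=1/(1+h'_i)\le1/\gamma$. Then

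$$\lambda D(e_i\|a)+\langle h',a\rangle\le(u-1-\log u)+(1-u)=\log(1+h'_i).$$

If $d>0$, add mass $1/\gamma-u$ at a coordinate where $h'$ equals $-\lambda$. The divergence grows by at most the added mass, so the bound persists, and now $\langle h,a\rangle=\langle h',a\rangle-d/\gamma$. In both cases the infimum is at most $\log(1+h'_i)-d$. Its exponential has mean at most $(1+\bar h+d)e^{-d}\le e^{\bar h}$.

For the induction step, write $i'=(i_1,\dots,i_{p-1})$ and

$$\Phi_{i'}(a^p)=\inf_{a^1,\dots,a^{p-1}}\Big\{\lambda\sum_{t<p}D(e_{i_t}\|a^t)+\Phi(a^1,\dots,a^p)\Big\}.$$

This function is finite and convex. The case $p=1$, Hölder's inequality and the induction hypothesis bound the left side of (11) by

$$\mathbb E_{i'}e^{\mathbb E_{\zeta_p}\Phi_{i'}(\zeta_p)}\le\exp\mathbb E_{\zeta_p}\log\mathbb E_{i'}e^{\Phi_{i'}(\zeta_p)}\le\exp\mathbb E\Phi(\zeta_1,\dots,\zeta_p).$$

Now take $\Phi=F(p^{-1}\sum_ta^t)$. By subadditivity, (11) proves the lemma with $w=\sum_te_{i_t}$ in place of $\mathbf 1_S$. We pass to sampling without replacement as in [6]. Complete $\{i_1,\dots,i_p\}$ uniformly to a $p$-set $S$. Then $S$ is uniform, and $\mathbb E[w\mid S]=\mathbf 1_S$ by symmetry. The minimum in the lemma is convex in $w$, so Jensen's inequality finishes the proof. ∎

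The next lemma uses this inequality to find weights that reproduce population moments.

**Lemma 5.6.** *Assume $p\ge C\gamma^{-8}\kappa_A\log(2s)$. Let $\rho_1,\dots,\rho_n\ge0$ have average $\bar\rho$. Let vectors $\xi_1,\dots,\xi_n$ have average $\bar\xi$, and put $v=n^{-1}\sum_i|\xi_i|^2$. There are a number $J\ge0$ and a probability vector $a$, both functions of $S$, such that $\mathbb Ee^J\le2\gamma^{-1}e^{\gamma\Lambda}$ and, whenever $J\le\Lambda$,*

$$(1-\gamma)d_S(a)\le J,\quad\|G_a-I\|\le\eta,\quad\sum_ia_i\rho_i\le(1+2\gamma)\bar\rho,\quad\Big|\sum_ia_i\xi_i-\bar\xi\Big|^2\le\frac{3v}{\gamma^2p}.$$

*Proof.* Scale so that $\bar\rho=1$. (If $\bar\rho=0$, the third conclusion is automatic and we use $\rho=\mathbf 1$.) Let $O_i=\operatorname{diag}(1,x_ix_i^\top)$, whose average is $I$, and put

$$\Psi(a)=\frac9{\eta^2}\Big\|\sum_ia_iO_i-I\Big\|^2+\frac{\gamma^2p}{2v}\Big|\sum_ia_i(\xi_i-\bar\xi)\Big|^2,$$

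omitting the second term if $v=0$. At $\tilde a$, the second term has mean at most $\gamma/2$ by independence.

For the first term we use the matrix Bernstein inequality [17, Theorem 1.4]. Independent centered symmetric $d\times d$ matrices $A_t$ with $\|A_t\|\le B$ and $\|\sum_t\mathbb EA_t^2\|\le B'$ satisfy

$$\Pr\Big(\Big\|\sum_tA_t\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2B'+2Bu/3}\Big). \tag{12}$$

Take $A_t=\sum_i(\zeta_t)_iO_i-I$, $B=\kappa_A/\gamma$ and $B'=pB$. Integrating the tail gives $\mathbb E\|\sum_i\tilde a_iO_i-I\|^2\le C'\kappa_A\log(2s)/(\gamma p)$. For large enough $C$, we conclude that $\mathbb E\Psi(\tilde a)\le\gamma$.

Define

$$J=\min\big\{(1-\gamma)D(\mathbf 1_S\|pa)+\Lambda\Psi(a):\ a\in\mathcal A,\ \langle a,\rho\rangle\le1+\gamma\big\}.$$

The uniform vector is strictly feasible. Lagrange duality therefore gives $J=\sup_{\nu\ge0}g(\nu)$, where

$$g(\nu)=\min_{a\in\mathcal A}\big\{(1-\gamma)D(\mathbf 1_S\|pa)+\Lambda\Psi(a)+\nu(\langle a,\rho\rangle-1-\gamma)\big\}.$$

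Lemma 5.5 gives $\mathbb Ee^{g(\nu)}\le e^{\gamma\Lambda-\gamma\nu}$. Also $g(\nu+u)\ge g(\nu)-2u$ for $u\ge0$, so $e^J\le2\int_0^\infty e^{g(\nu)}d\nu$. This proves the bound on $\mathbb Ee^J$.

Let $a^0$ attain $J$, let $\tau>0$ be its total mass, and put $a=a^0/\tau$. Then

$$D(\mathbf 1_S\|pa^0)=d_S(a)+p(\tau-1-\log\tau)\ge d_S(a).$$

If $J\le\Lambda$, then $\Psi(a^0)\le1$. Hence $|\tau-1|\le\eta/3$, $\|G_{a^0}-I\|\le\eta/3$ and $|\sum_ia_i^0(\xi_i-\bar\xi)|^2\le2v/(\gamma^2p)$. Dividing by $\tau$ gives the remaining conclusions. ∎

*Proof of Theorem 5.1.* We have $(1+6\gamma)^2(1+8\gamma)/(1-3\gamma)\le e^{24\gamma}\le1+\varepsilon$. So (5) gives, for $C\ge40^4$,

$$(1+6\gamma)^2(1+8\gamma)\theta_0\le\theta<1. \tag{13}$$

In particular, $\widehat\beta$ exists by Lemma 5.4.

Apply Lemma 5.6 to the users with

$$\rho_i=\frac1m\sum_jE_{ij}^2,\qquad\xi_i=\frac1m\sum_jE_{ij}x_iy_j^\top,$$

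obtaining $J_A$ and $a$. Here $\bar\rho=\sigma^2$ and $\bar\xi=0$, and Bessel's inequality gives $|\xi_i|^2\le\kappa_A\rho_i$. Conditionally on $S$, apply the lemma to the items with

$$\rho'_j=\sum_ia_iE_{ij}^2,\qquad\xi'_j=\sum_ia_iE_{ij}x_iy_j^\top,$$

obtaining $J_B$ and $b$. These have averages $\sum_ia_i\rho_i$ and $\sum_ia_i\xi_i$, and $|\xi'_j|^2\le\kappa_B\|G_a\|\rho'_j$.

The exponential moment bounds multiply, so

$$\Pr\big(J_A+J_B>(1-\gamma)\Lambda\big)\le4\gamma^{-2}e^{-(1-3\gamma)\Lambda}\le\delta .$$

Outside this event, $k=(a,b,R)$ satisfies (6) and is a candidate. Moreover,

$$\sigma_k^2\le\sum_{i,j}a_ib_jE_{ij}^2\le(1+2\gamma)^2\sigma^2 .$$

Using $(1+\eta)(1+2\gamma)\le4/3$, we also get

$$\Big|\sum_ia_i\xi_i\Big|\le\frac{\sqrt{3\omega}\,\sigma}{\gamma},\qquad\Big|\sum_jb_j\xi'_j-\sum_ia_i\xi_i\Big|\le\frac{2\sqrt\omega\,\sigma}{\gamma}.$$

The normal equations read $G_a(\beta_k-\beta_*)H_b=\sum_jb_j\xi'_j$. Hence $|\beta_k-\beta_*|\le4\sqrt\omega\,\sigma/\gamma$.

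Since $\gamma^{-4}\le\min\{p,q,\Lambda\}$, we have $\psi_1\ge2\Theta(\gamma^{-4})\ge\omega\gamma^{-4}$. Therefore

$$|\widehat\beta-\beta_*|\le\sqrt{\psi_1}\,\sigma_k+4\gamma\sqrt{\psi_1}\,\sigma\le(1+6\gamma)\sqrt{\psi_1}\,\sigma .$$

By (5) and (13), $|\widehat\beta-\beta_*|^2\le\psi(\theta)\sigma^2$. Substituting into (4) proves the theorem. ∎

## 6 Optimality and Running Time

### 6.1 A Matching Lower Bound

The next result covers randomized algorithms with arbitrary output matrices.

**Theorem 6.1.** *Let $s\ge2$, $\kappa_A,\kappa_B\ge s$, $p,q\ge1$ and $\delta<1/e$. Put $\ell=(\sqrt L-1)^2$, and let $K\ge1$ satisfy $1-1/K<\Theta(\ell)$. There are $n,m$ and side information satisfying (3) such that every algorithm has*

$$\Pr\big(\|R-\widehat R\|_F>K\|R-R_*\|_F\big)>\delta$$

*for some rank-one matrix $R\in\{-1,1\}^{n\times m}$.*

*Proof.* By symmetry, assume that the user term attains $\Theta(\ell)$, and write $\kappa=\kappa_A$. Choose $c\in(0,1/K)$ with $1-c\le\Theta(\ell)$, and put $t=\sqrt{1-c^2}$.

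Let $n$ and $m\ge q$ be multiples of $s$. Divide the users into a group $\mathcal G$ of size $N=\lceil n/\kappa\rceil$ and $s-1$ groups of size at least $n/s$. Divide the items into $s$ equal groups. The normalized group indicators satisfy (3).

Draw a uniform sign $\chi$. Given $\chi$, let $(u_i)_{i\in\mathcal G}$ be independent signs of mean $\chi t$. Set $R_{ij}=u_i$ for $i\in\mathcal G$, and $R_{ij}=1$ otherwise. Suppose that for every $n$ some algorithm fails with probability at most $\delta$ on each such matrix. We let $n\to\infty$.

*A successful algorithm identifies $\chi$.* The ratio $\|R-R_*\|_F^2/(mN)$ tends to $c^2$ in probability. Let $\hat u$ list the row averages of $\widehat R$ on $\mathcal G$, so that $\|R-\widehat R\|_F^2\ge m|u-\hat u|^2$. Since $Kc<1$, there is a constant $g>0$ such that $|u-\hat u|^2\le(1-g^2)N$ with probability at least $1-\delta-o(1)$.

Let $w=\hat u/|\hat u|$, with $w=0$ if $\hat u=0$. On that event, $\langle u,w\rangle\ge g\sqrt N$. Given $\chi$ and all that the algorithm sees, the unobserved signs remain independent with mean $\chi t$. Thus $\mathbb E\langle u-\chi t\mathbf 1,w\rangle^2\le4p+1$. It follows that the sign of $\langle\mathbf 1,w\rangle$ equals $\chi$ with probability at least $1-\delta-o(1)$.

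*No test is this accurate.* The sum $W=\sum_{i\in S\cap\mathcal G}u_i$ is sufficient for $\chi$. Its law converges to the law $P_\chi$ of a sum of $p$ independent steps, each equal to $\pm1$ with probability $(1\pm\chi t)/(2\kappa)$ and to $0$ otherwise.

Write $1\pm t=ce^{\pm\alpha}$ and $\rho=1-(1-c)/\kappa$. Then $\rho\ge e^{-\ell/p}$ and $\rho>1/2$. Let $P_0$ be the law in which each step equals $\pm1$ with probability $c/(2\kappa\rho)$ each. We have $P_\chi(z)=\rho^pe^{\chi\alpha z}P_0(z)$, so the limiting Bayes error is $\frac12\rho^p\,\mathbb E_0e^{-\alpha|W|}$.

Since $\alpha^2\le2(\cosh\alpha-1)=2(1-c)/c$,

$$\alpha^2\,\mathbb E_0W^2=\frac{\alpha^2pc}{\kappa\rho}\le\frac{2p(1-\rho)}{\rho}\le4\ell .$$

By Jensen's inequality, the Bayes error is at least $\frac12e^{-\ell-2\sqrt\ell}=e\delta/2>\delta$. This is a contradiction. ∎

### 6.2 A Polynomial-Time Variant

**Theorem 6.2.** *Assume (3) and $\omega\log(2s/\delta)\le1/C$. For every $R$, a randomized polynomial-time algorithm achieves, with probability at least $1-\delta$,*

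$$\|R-\widehat R\|_F\le\big(1+C\omega\log(2/\delta)\big)\|R-R_*\|_F .$$

*If $\omega L\to0$ and $\log(2s)=o(L)$, the factor can be made $1+(1+o(1))\omega L$, matching Theorem 6.1.*

*Proof.* Draw $p$ independent uniform labels from $[n]$, and map the distinct labels injectively at random into $S$. This produces $p$ independent uniform users, all warm. Do the same for the items.

A *block* consists of $p'$ of these user draws and $q'$ of these item draws. Blocks that share no draws are independent. For a block, put $\nu=\max\{\kappa_A/p',\kappa_B/q'\}$ and

$$\mathcal M(Z)=\frac1{p'q'}\sum_{(i,j)\in\text{block}}Z_{ij}x_iy_j^\top,\qquad\Gamma\beta=\mathcal M(X\beta Y^\top).$$

For fixed $\beta$, the statistic $\beta+\mathcal M(R)-\Gamma\beta$ has mean $\beta_*$ and total variance at most

$$\nu(1+\nu)\big(\sigma^2+2|\beta-\beta_*|^2\big). \tag{14}$$

To see this, put $Z=R-X\beta Y^\top$. Pairs of terms sharing only a user draw, only an item draw, or both contribute at most $\nu|ZU_B|^2/(nm)$, $\nu|U_A^\top Z|^2/(nm)$ and $\nu^2|Z|^2/(nm)$, respectively. All other pairs are independent. Now use (4) and $|ZU_B|^2+|U_A^\top Z|^2\le|Z|^2+|U_A^\top ZU_B|^2$.

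The *median* of a list is a member whose smallest centered ball containing more than half the list has least radius. If more than half the list lies within distance $r$ of a point, the median lies within $3r$ of it, because two majorities intersect.

*First stage.* Split half of the draws into $k=\lceil C'\log(2s/\delta)\rceil$ equal blocks. For large $C$ we have $\nu\le4k\omega\le1/2304$. For block $t$, put $n_t=\mathcal M_t(E)$ and $P_t=(I-\Gamma_t)_+$, the positive part. Then $0\preceq P_t\preceq I$. Applying (14) with $\beta=\beta_*$, and then with $R=0$, gives

$$\mathbb E|n_t|^2\le2\nu\sigma^2,\qquad\mathbb EP_t^2\preceq\mathbb E(I-\Gamma_t)^2\preceq4\nu I.$$

By (12) and the inequalities of Hoeffding and Markov, the following hold together with probability at least $1-\delta/2$:

- $k^{-1}\sum_tP_t^2\preceq I/288$;
- at most $k/4$ blocks have $|n_t|>4\sqrt\nu\,\sigma$;
- $|k^{-1}\sum_tn_t|\le4\sqrt{\nu/\delta}\,\sigma$.

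Let $\Gamma_t\vee I$ be $\Gamma_t$ with its eigenvalues below one raised to one, and define

$$\phi_t(\beta)=\beta+(\Gamma_t\vee I)^{-1}\big(\mathcal M_t(R)-\Gamma_t\beta\big).$$

Then $\phi_t(\beta)-\beta_*=P_t(\beta-\beta_*)+(\Gamma_t\vee I)^{-1}n_t$. For every $v$, at most $k/8$ blocks have $|P_tv|>|v|/6$. Hence, simultaneously for all $\beta$, the median of the $\phi_t(\beta)$ lies within $\frac12|\beta-\beta_*|+12\sqrt\nu\,\sigma$ of $\beta_*$.

Start from $(\sum_t\Gamma_t)^\dagger\sum_t\mathcal M_t(R)$. Its error is at most $8\sqrt{\nu/\delta}\,\sigma$, since $k^{-1}\sum_t\Gamma_t\succeq I-k^{-1}\sum_tP_t\succeq I/2$. After $\lceil\log_2(1/\delta)\rceil$ median steps we obtain $\beta_0$ with $|\beta_0-\beta_*|\le32\sqrt\nu\,\sigma\le\sigma$.

*Second stage.* Split the unused draws into $k'=\lceil C'\log(2/\delta)\rceil$ equal blocks. Let $\widehat\beta$ be the median of the statistics $\beta_0+\mathcal M_t(R)-\Gamma_t\beta_0$. Given a successful first stage, these are independent with mean $\beta_*$ and total variance $O(k'\omega\sigma^2)$, by (14). The inequalities of Markov and Hoeffding give $|\widehat\beta-\beta_*|^2=O(k'\omega\sigma^2)$ with probability at least $1-\delta/2$. The first claim follows from (4).

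For the second claim, put $u=\omega L$ and give the first stage only a fraction $\sqrt u$ of the draws. Its $\nu$ is then $O(\sqrt u)$, so $|\beta_0-\beta_*|\le o(1)\sigma$. Use $k'=\lceil L/\sqrt u\rceil$ blocks in the second stage. By (14), each statistic has total variance at most $(1+o(1))k'\omega\sigma^2$.

From $k'$ independent copies of a real variable of unknown variance $v$, the estimator of [10, Theorem 1] has squared error at most $(2+o(1))v\log(1/\delta')/k'$ with probability at least $1-\delta'$. The $o(1)$ tends to zero with $\delta'$ and $\log(1/\delta')/k'$. Apply this estimator to each coordinate with $\delta'=\delta/(2s^2)$. Summing gives $|\widehat\beta-\beta_*|^2\le(2+o(1))\omega L\sigma^2$, and (4) finishes the proof. ∎

## 7 Conclusions

At high confidence, the best error factor for decoupled cold-start recommendation is $1/(1-\theta)$ with $\theta=(1+o(1))\Theta(\log(1/\delta))$. It is set by whichever of the two warm samples is scarcer relative to its coherence. Least-squares transduction does not attain it, and reweighted transduction does.

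The result has three limits. Sharpness is asymptotic and worst-case over population sizes, and the lower-order constants are large. Exact completion of the warm block is assumed, as in [1]. Finally, our polynomial-time method reaches the sharp constant only when $\theta\to0$ and $\log(2s)=o(L)$. Whether it can be reached efficiently for all $\theta<1$ remains open.
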